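# A Short Proof of the Loss Bound for State Aggregation in Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging states makes a search tree smaller, but it can change the action chosen at the root. Hostetler, Fern, and Dietterich (2014) bounded the resulting loss by $2d(p+mq)$, where $d$ is the depth, $p$ and $q$ measure disagreement among merged states, and $m$ measures error in their weights. We give a short proof that treats the abstract tree as a random walk in the ground tree and sums the Bellman equation along the walk. The argument yields the sharper bound $(d-1)p+2dmq$, and an example shows that this bound is attained.

## Introduction

Lookahead search in a Markov decision process (MDP) is expensive when actions have many possible outcomes. State aggregation lowers the cost by treating groups of outcomes as single nodes. Hostetler, Fern, and Dietterich (2014, Theorem 1) showed that very coarse groups can be safe in a tree. With the right weights, it suffices that the members of each group share an optimal action, and the loss grows linearly as these requirements are relaxed.

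Their proof carries an error bound for every node and action from the leaves to the root. At each level it splits the error into an inherited part and a local part, exchanges a maximum with an average to control the first, and reweights a sum to control the second.

In this paper we avoid that recursion. An abstract transition is a ground transition followed by a *redraw* of the current node within its group. A redraw changes the expected optimal value by at most $mq$. An action never gains value, and a suitable action loses at most $p$. A single telescoping sum adds up these changes and proves the theorem, without estimating any abstract value below the root. The only outside fact we use is that expectimax computes the best expected return over policies.

## Background

Let $\langle \mathcal S,\mathcal A,P,R\rangle$ be an MDP with finite state and action sets, transition probabilities $P(s,a,s')$, and rewards $R(s)$. Fix a start state $s_0$ and a depth $d\ge1$. The definitions in this section and the next follow Hostetler, Fern, and Dietterich (2014).

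### Ground Trees

The nodes of the ground tree are the trajectories $t=s_0a_0s_1\cdots a_{k-1}s_k$ with $k\le d$, and the root is $t_0=s_0$. If $t$ ends in $s$, put $R(t)=R(s)$ and, unless $t$ is a leaf, $P(t,a,tas')=P(s,a,s')$. All other transition probabilities are zero. The optimal values satisfy

$$
Q^*(t,a)=R(t)+\sum_{t'}P(t,a,t')V^*(t'),\qquad V^*(t)=\max_a Q^*(t,a). \tag{1}
$$

At a leaf, $Q^*(t,a)=V^*(t)=R(t)$. Our proof allows $R$ to be any function of the node, so the leaves may equally well carry zero, a heuristic evaluation, or their exact MDP values.

### Abstract Trees

An abstraction function $\chi$ maps states to abstract states. Applying it to each state of a trajectory $t$, and keeping the actions, gives a *history* $\chi(t)$. We identify a history with the set of trajectories mapped to it. The histories form a tree with root $h_0=\{t_0\}$. Every other history has the form $h'=hax'$, so it determines its parent $h$ and the action $a$ taken there.

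A *weighting function* $\mu$ assigns to each history $h$ a probability distribution $\mu_h$ on its members. The abstract rewards and transitions are

$$
\mathcal R_\mu(h)=\sum_{t\in h}\mu_h(t)R(t),\qquad
\mathcal P_\mu(h,a,h')=\sum_{t\in h}\sum_{t'\in h'}\mu_h(t)P(t,a,t').
$$

An abstract policy $\pi$ maps histories to actions. Its return $J(\pi)$ is the expectation of $\sum_{i=0}^d\mathcal R_\mu(h_i)$ when $h_0,\dots,h_d$ are generated by $\pi$ and $\mathcal P_\mu$. Let $\mathcal Q^*_\mu$ be defined by (1) with $\mathcal R_\mu$ and $\mathcal P_\mu$ in place of $R$ and $P$. As in every finite-horizon MDP (Puterman 1994, Chapter 4),

$$
\mathcal Q^*_\mu(h_0,a)=\max\{J(\pi):\pi(h_0)=a\}. \tag{2}
$$

## Aggregation Criteria

The abstraction is *$(p,q)$-consistent* if each history $h$ has an action $a_h$ such that

$$
V^*(t)-Q^*(t,a_h)\le p
\quad\text{and}\quad
|V^*(t)-V^*(u)|\le q
\qquad\text{for all } t,u\in h.
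$$

The weights are measured against one step of Bayes' rule. For $h'=hax'$ with $\mathcal P_\mu(h,a,h')>0$, define a distribution on $h'$ by

$$
\nu_{h'}(t')=\frac{\sum_{t\in h}\mu_h(t)P(t,a,t')}{\mathcal P_\mu(h,a,h')}. \tag{3}
$$

The original paper writes this as $[\mu]^*_{h'}$. The *maximum single-step divergence* is

$$
m=\max_{h'}\tfrac12\|\mu_{h'}-\nu_{h'}\|_1,
$$

taken over the histories where (3) is defined. The exact weighting $\mu^*$ sets $\mu_{h'}=\nu_{h'}$ from the root downward, and so has $m=0$.

Taking all leaves at depth $d$ loses no generality. Terminal states form their own abstract state, so a branch that ends early can be padded with zero-reward self-loops and weights $\mu_{h'}=\nu_{h'}$. This changes neither the values nor $p$, $q$, and $m$.

## Optimality Results

**Theorem 1.** *Suppose the abstraction is $(p,q)$-consistent and has maximum single-step divergence $m$. Then every action $a^*$ that maximizes $\mathcal Q^*_\mu(h_0,\cdot)$ satisfies*

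$$
0\le \max_a Q^*(s_0,a)-Q^*(s_0,a^*)\le (d-1)p+2dmq\le 2d(p+mq).
$$

*Proof.* Fix an abstract policy $\pi$ and run the following walk from $t_0$. At $t_i$, write $h_i=\chi(t_i)$ and $a_i=\pi(h_i)$. While $i<d$,

$$
\text{move to } u_{i+1}\sim P(t_i,a_i,\cdot),\qquad\text{then redraw } t_{i+1}\sim\mu_{\chi(u_{i+1})}.
$$

Both $u_i$ and $t_i$ lie in $h_i$. Given $h_i$, the node $t_i$ has law $\mu_{h_i}$ by construction. Hence the histories move according to $\mathcal P_\mu$, and $J(\pi)=\mathbb E\sum_{i=0}^dR(t_i)$. Since $h_i$ determines $h_{i-1}$ and $a_{i-1}$, Bayes' rule (3) says that, given $h_i$, the node $u_i$ has law $\nu_{h_i}$.

On a history $h$, the function $V^*$ is within $q/2$ of the midpoint $c$ of its range. So for $i\ge1$, the effect of a redraw is

$$
\Big|\mathbb E\big[V^*(t_i)-V^*(u_i)\mid h_i=h\big]\Big|
=\Big|\sum_{t\in h}\big(\mu_h(t)-\nu_h(t)\big)\big(V^*(t)-c\big)\Big|
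\le 2m\cdot\frac q2=mq. \tag{4}
$$

By (1), $\mathbb E R(t_i)=\mathbb E[Q^*(t_i,a_i)-V^*(u_{i+1})]$ for $i<d$, and $R(t_d)=V^*(t_d)$. Summing over $i$ and regrouping gives

$$
J(\pi)=Q^*(t_0,a_0)
-\sum_{i=1}^{d-1}\mathbb E\big[V^*(t_i)-Q^*(t_i,a_i)\big]
+\sum_{i=1}^{d}\mathbb E\big[V^*(t_i)-V^*(u_i)\big]. \tag{5}
$$

For every policy, the first sum is nonnegative, and the second has absolute value at most $dmq$ by (4).

Let $\sigma$ play a ground-optimal action at the root and $a_h$ at every other history $h$. For this policy the first sum is at most $(d-1)p$. By (2), some policy $\pi^*$ maximizing $J$ begins with $a^*$. Applying (5) to these two policies,

$$
V^*(t_0)-(d-1)p-dmq\;\le\;J(\sigma)\;\le\;J(\pi^*)\;\le\;Q^*(t_0,a^*)+dmq. \qquad\square
$$

The two corollaries in the original paper follow at once. For the first, note that every abstraction of a finite tree meets the value condition with some finite $q$.

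**Corollary 1.** *If the members of each history share an optimal action and $\mu=\mu^*$, then $a^*$ is optimal in the ground tree.*

**Corollary 2.** *If the members of each history share both an optimal action and an optimal value, then $a^*$ is optimal in the ground tree for every $\mu$.*

With a discount factor $\gamma$, the $i$th term of each sum in (5) is multiplied by $\gamma^i$. The same proof then bounds the loss by $p\sum_{i=1}^{d-1}\gamma^i+2mq\sum_{i=1}^{d}\gamma^i$.

## A Worst-Case Illustration

The following example is not needed for Theorem 1. It shows that the short argument gives the best possible bound.

**Theorem 2.** *For all $d\ge1$, finite $p,q\ge0$, and $m\in[0,1]$, there is an instance of Theorem 1 in which a maximizer of $\mathcal Q^*_\mu(h_0,\cdot)$ loses exactly $L=(d-1)p+2dmq$.*

*Proof.* The actions are $0$, $1$, and *pass*. The start state has reward zero. From it, action $0$ enters a region $G$ and the other actions enter a region $B$. The process then stays in its region.

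Every transition draws two fresh independent bits and stores them in the new state: a fair bit $y$, and a bit $z$ that equals $1$ with probability $m$. A state in $G$ also stores a charge $\kappa$, which is zero on entry. After that, $\kappa$ is $0$ if the last action equaled the previous $y$, is $2p$ if it was the opposite bit, and is $p$ if it was *pass*. The rewards are

$$
q(z-m)-\kappa\ \text{ in } G,\qquad q(m-z)-L/d\ \text{ in } B.
$$

The abstraction hides $y$ and $z$ and nothing else.

A ground policy avoids all charges by playing $y$, and $z-m$ has mean zero. Thus $Q^*(s_0,0)=0$, while the other two actions have value $-L$. Within a history, $V^*$ varies only through the term $\pm qz$ in the current reward. In either region, *pass* loses at most $p$, and at $s_0$ action $0$ loses nothing. The abstraction is therefore $(p,q)$-consistent.

Define the weights from the root downward. Obtain $\mu_{h'}$ from $\nu_{h'}$ by resetting the last state's bit $z$ to zero, and choose $\mu_{h'}$ arbitrarily where $\nu_{h'}$ is undefined. The reset moves mass $m$, so the divergence is $m$.

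At every reachable history below the root, these weights make $z=0$ and leave $y$ fair. Each action taken in $G$ at depths $1,\dots,d-1$ therefore has expected charge $p$. Hence

$$
\mathcal Q^*_\mu(h_0,0)=-dmq-(d-1)p,\qquad
\mathcal Q^*_\mu(h_0,1)=\mathcal Q^*_\mu(h_0,\textit{pass})=dmq-L.
$$

These values are equal, so *pass* is a maximizer, and it loses $L$. $\square$

If an absorbing MDP is wanted, add a visible step counter and terminate after step $d$. The root values are unchanged.

## Related Work

The framework, the bound $2d(p+mq)$, and both corollaries are due to Hostetler, Fern, and Dietterich (2014), who built on the irrelevance criteria of Li, Walsh, and Littman (2006). Estimate (4) is the standard total variation inequality, and their proof also uses it. Identity (5) replaces their induction, their decomposition of the error at each node, and their exchange of maximum and average. It also shows that $p$ can only depress an abstract value, which is why $p$ is charged once per level rather than twice.

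Hostetler, Fern, and Dietterich (2017) develop abstract tree search at journal length, and Zhou et al. (2026, Appendix E) rederive the 2014 bound for a query optimizer. Our step-by-step comparison is with the 2014 proof only. We know of no earlier telescoping proof of the theorem and no earlier statement of the sharp bound.

Both devices in our proof are established ones. Describing an aggregate transition as disaggregation, a ground step, and reaggregation is standard in dynamic programming (Bertsekas 2012; Li and Bertsekas 2025). Summing Bellman equations along a trajectory is the idea behind the performance difference lemma (Kakade and Langford 2002) and potential-based shaping (Ng, Harada, and Russell 1999). Vatsa and Eiers (2026) apply that lemma to groups of states whose $Q^*$-values are close for every action. Our contribution is to telescope along the walk with redraws, where the tree structure makes $\nu_h$ exactly the law of the node before the redraw.

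Van Roy (2006) showed the benefit of matching aggregation weights to visitation frequencies in general MDPs. The weights $\mu_h$ can also be read as approximate beliefs, as in the planning method of McAllester and Singh (1999).

## Summary

An abstract expectimax tree behaves like the ground tree with a redraw after every move. Summing the Bellman equation along this walk expresses the return of any abstract policy as a ground action value, minus the losses of its later actions, plus the effects of the redraws. Comparing two policies then proves the theorem of Hostetler, Fern, and Dietterich (2014) with the sharp bound $(d-1)p+2dmq$.
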